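# Adversaries in Federated Policy Gradient Can Hide Only in the Environment's Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ agents, of which $f<N/2$ are adversarial, the known per-agent sample complexity of federated policy gradient has leading term $\tilde{\mathcal O}(\epsilon^{-2}(1/N+f^2/N^2))$. The term $f^2/N^2$ arises because an adversary can disguise a bias as sampling noise. In reinforcement learning, the learner creates part of that noise itself by randomizing its actions. We show that this part need not give adversaries any cover. For general parametrizations, we give an algorithm with per-agent sample complexity

$$\tilde{\mathcal O}\left(\frac1{\epsilon^2}\left(\frac1N+\frac{f^2}{N^2}\,v\right)+\frac1\epsilon\right),$$

where $v$ is the largest variance of the normalized return of a deterministic policy. In deterministic environments, linear speedup therefore survives every adversarial minority. Both $\epsilon^{-2}$ terms are necessary. In contrast, every method whose agents sample on-policy actions independently needs $\Omega(f^2/(N^2\epsilon^2))$ samples, even when $v=0$.

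## 1 Introduction

In Federated Reinforcement Learning (FRL), a server learns a policy from agents that interact with separate copies of one environment. Some agents may be Byzantine, meaning that they collude and send arbitrary messages. Ganesh et al. (2024) gave the first global convergence guarantee for this setting under general parametrization. Their algorithm, Res-NHARPG, has linear speedup for $f=\mathcal O(\sqrt N)$. When a constant fraction of agents is adversarial, its bound is no better in order than that of a single agent.

Their argument for optimality rests on a lower bound for stochastic gradient descent (Alistarh et al., 2018), in which the algorithm has no control over the noise. A policy gradient estimate, however, has two sources of noise: the environment, and the coins used to select actions. The server can prescribe the coins. Giving everyone the same coins forfeits the speedup, while giving everyone different coins leaves nothing to compare. We show how to obtain both speedup and comparability.

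**Related Works:**

**1. Global Convergence of Policy Gradient:** Under Fisher non-degeneracy, a single agent needs $\tilde{\mathcal O}(\epsilon^{-2})$ samples (Fatkhullin et al., 2023; see also Cesani et al., 2026). Naskar et al. (2026) showed that the usual assumptions, if imposed at every parameter, already place the initial policy within the approximation error of optimal. We therefore impose them only on a superlevel set.

**2. Reinforcement Learning with Adversarial Agents:** Fan et al. (2021) and Jordan et al. (2024) study convergence to stationary points. Chen et al. (2023) and Maity and Mitra (2026) study tabular problems. For global convergence with general parametrization, the best bound we know of is that of Ganesh et al. (2024). Our parameter $v$ is the discounted analogue of the maximum policy-value variance that Zhou et al. (2023) introduced for single-agent tabular regret.

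**3. Redundancy against Byzantine Faults:** The closest technique is DETOX (Rajput et al., 2019), which builds on DRACO (Chen et al., 2018a). It gives the same minibatch to a random group and takes a majority vote. Honest outputs must be identical, and the analysis assumes a sufficiently small adversarial fraction. Gorbunov et al. (2022) and Augustine et al. (2023) also rely on exactly repeatable computations. Here honest repetitions disagree, and $f$ may equal $(N-1)/2$.

**4. Sources of Our Tools:** Fixing random seeds in policy search appears in Ng and Jordan (2000) and Salimans et al. (2017). Our gradient formula is a weak derivative, as in Bhatt et al. (2019), accumulated along the path as in Shen et al. (2019). Correcting unreliable predictions with sampled residuals is the classical difference estimator (see Angelopoulos et al., 2023). Trees of spot checks were used for rational graders by de Alfaro et al. (2016). Our weight update is exponentiated gradient (Kivinen and Warmuth, 1997), analyzed as a filter in the manner of Kivinen et al. (2006). The rule at the root of our tree adapts majority-ball selection (Hsu and Sabato, 2016; Alistarh et al., 2018).

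**Main Contributions:** We answer the following question.

*Which part of the noise in a policy gradient can adversaries exploit?*

1. We introduce Resilient Seeded Policy Gradient (Res-SPG). It works with any $(f,\lambda)$-resilient aggregator and reduces the adversarial term from $\lambda^2/\epsilon^2$ to $\lambda^2v/\epsilon^2$. The threshold for linear speedup moves from $f\approx\sqrt N$ to $f\approx\min\{\sqrt{N/v},N/2\}$.
2. We prove a lower bound for all protocols that matches both $\epsilon^{-2}$ terms.
3. We prove that no choice of gradient estimator or aggregator achieves this improvement from independent on-policy rollouts.

## 2 Problem Setup

Consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with $|r|\le R$ and initial distribution $\rho$. We take $\mathcal S$ and $\mathcal A$ finite to avoid measurability questions. No bound depends on their sizes. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are positive and differentiable in $\theta$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. Let $J(\theta)$ be the expected discounted return, $J_H(\theta)$ its truncation to $H$ steps, and $J^*$ the optimal return.

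Put $D=2R/(1-\gamma)$. The normalized return of a trajectory of length $H$ is

$$Y=\frac12+\frac1D\sum_{h=0}^{H-1}\gamma^hr(s_h,a_h)\in[0,1].$$

A *plan* $\varpi$ is a deterministic time-dependent policy, $a_h=\varpi_h(s_h)$. The *environment variance* is

$$v=\sup_{\varpi}\operatorname{Var}_\varpi\Big(\frac1D\sum_{h\ge0}\gamma^hr(s_h,a_h)\Big)\in[0,1/4].$$

It does not depend on the parametrization, and it vanishes if the initial state and transitions are deterministic.

The server is trusted and takes no samples. Each agent has an independent copy of the MDP. An unknown set $\mathcal G$ of $N-f$ agents, fixed before the protocol starts, is honest. The other agents know the MDP and see everything generated so far, including the current honest reports. They cannot foresee future random draws.

## 3 Proposed Algorithm

Agents only run plans and report the scalar $Y$. The server clips reports to $[0,1]$ and replaces missing ones by $0$.

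**Queries:** A query is a pair $(\varpi,W)$ of a plan and a weight $W\in\mathbb R^d$. With $G_1,G_2$ from Assumption 4.3 below, put

$$B_0=DdHG_1,\qquad B_1=DdH^2(4G_1^2+G_2).$$

To *seed* a sequence of action kernels $(\varphi_0,\dots,\varphi_{H-1})$, draw independent uniform variables $U_0,\dots,U_{H-1}$. Let $\varpi_h(s)$ be the $U_h$-quantile of $\varphi_h(\cdot|s)$ in a fixed ordering of $\mathcal A$.

- *Gradient query at $\theta$.* Draw $k\in[d]$, $h\in\{0,\dots,H-1\}$ and $\sigma\in\{\pm1\}$ uniformly and independently. Let $\Phi_\theta^{k,h,\sigma}$ use $\pi_\theta+\sigma\,\partial_k\pi_\theta/G_1$ at step $h$ and $\pi_\theta$ at all other steps. Seed this sequence and set $W=\sigma B_0e_k$.
- *Increment query for $(\theta,\theta')$, where $\|\theta'-\theta\|\le\eta$.* Draw $k,h,\sigma$ as above, together with a second uniform step $j$ and sign $\sigma'$. Write $\varphi=\Phi_\theta^{k,h,\sigma}$, $\varphi'=\Phi_{\theta'}^{k,h,\sigma}$ and $\beta=(4G_1+G_2/G_1)\eta$. Set $W=\sigma\sigma'B_1\eta\,e_k$ and seed

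$$\Big(\varphi'_0,\dots,\varphi'_{j-1},\ \pi_\theta+\sigma'\frac{\varphi'_j-\varphi_j}{\beta},\ \varphi_{j+1},\dots,\varphi_{H-1}\Big).$$

Unlike a REINFORCE weight, $W$ does not depend on the visited states. This is why only the variance of the return enters our bound.

**Committees:** For a failure probability $\delta\in(0,1)$, let $u=\ln(16N/\delta)$ and $q=\lceil2u\rceil$. Let $L\ge0$ be the largest integer with $(2^{L+1}-2)q\le N$. Take a complete binary tree with $K=2^L$ leaves. Then

$$K\ge N/(12u),\qquad L\le\log_2N\le2u. \tag{1}$$

One uniformly random permutation of the agents assigns disjoint committees of size $q$ to the non-root nodes. The root's committee consists of all agents.

In round $t$, node $x$ turns its committee's reports $y_{x,i,t}$ into a prediction $p_{x,t}$.

- A non-root node keeps a probability vector $\omega_x$ on its committee, initially uniform. It predicts $p_{x,t}=\sum_i\omega_{x,i}y_{x,i,t}$.
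- At the root, let $\mathbf y_{i,t}\in\mathbb R^t$ list agent $i$'s root reports through round $t$, and let $N_0=\lfloor N/2\rfloor+1$. The *radius* of $i$ is that of the smallest closed Euclidean ball centered at $\mathbf y_{i,t}$ that contains the vectors of at least $N_0$ agents. Let $S_t$ consist of $N_0$ agents of smallest radius. The root predicts the average of their current reports.

**Aggregation at the Server:** We use the same aggregators as Res-NHARPG.

**Definition 3.1** (Farhadkhani et al., 2022). A rule $F$ is *$(f,\lambda)$-resilient* if, for all vectors $z_1,\dots,z_N$ and all sets $I$ of $N-f$ indices,

$$\Big\|F(z_1,\dots,z_N)-\frac1{|I|}\sum_{i\in I}z_i\Big\|\le\lambda\max_{i,j\in I}\|z_i-z_j\|.$$

That paper shows that one can take $\lambda=2f/(N-f)$ for minimum diameter averaging (MDA) and $\lambda=\sqrt d\,f/(N-f)$ for the coordinate-wise trimmed mean (CWTM).

**Algorithm 1: Round $t$ with query distribution $Q_t$**

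1. For each leaf $x$, independently draw $(\varpi_{x,t},W_{x,t})\sim Q_t$. Its committee runs the plan, and the server computes $p_{x,t}$.
2. For $\ell=L-1,\dots,0$, wait for all reports at depth $\ell+1$. Then, at each node $x$ of depth $\ell$:
   - Pick a child $c=c_t(x)$ by a fresh fair coin, and set $\varpi_{x,t}=\varpi_{c,t}$.
   - Have the committee of $x$ run this plan, and compute $p_{x,t}$.
   - Multiply each $\omega_{c,i}$ by $\exp\big(4(p_{x,t}-p_{c,t})y_{c,i,t}\big)$ and renormalize.
3. For each agent $i$, draw a fresh uniform leaf $x_i$. The agent runs $\varpi_{x_i,t}$ and reports $Y_{i,t}$. The server sets
$$d_t^{(i)}=d_{t-1}^{(i)}+\frac1K\sum_{x\text{ leaf}}W_{x,t}\,p_{x,t}+W_{x_i,t}\,(Y_{i,t}-p_{x_i,t}).$$
4. Set $d_t=F(d_t^{(1)},\dots,d_t^{(N)})$.

**Algorithm 2: Resilient Seeded Policy Gradient (Res-SPG)**

Input: $\theta_0,T,H,\eta,\epsilon,\delta,\kappa$.

1. Draw the committees and set every $d_0^{(i)}=0$.
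2. Run rounds $1,\dots,T$ with gradient queries at $\theta_0$, dividing their weights by $T$.
3. For $j=0,\dots,T-1$:
   - If $\|d_{T+j}\|\le\epsilon/(2\kappa)$, return $\theta_j$.
   - Set $\theta_{j+1}=\theta_j+\eta\,d_{T+j}/\|d_{T+j}\|$.
   - Run round $T+j+1$ with increment queries for $(\theta_j,\theta_{j+1})$.
4. Return $\theta_T$.

Each agent runs at most three trajectories per round, hence at most $6T$ in total.

## 4 Assumptions and Main Results

Let $\nu^\pi$ be the normalized discounted state-action visitation measure of $\pi$, and let $A^\pi$ be its advantage function. Put $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$.

**Assumption 4.1.** For some $\mu_F>0$ and all $\theta\in\Theta_0$, we have $F_\rho(\theta):=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]\succeq\mu_FI_d$.

**Assumption 4.2.** For some optimal policy $\pi^*$ and all $\theta\in\Theta_0$,

$$\mathbb E_{\nu^{\pi^*}}\Big[\big(A^{\pi_\theta}-(1-\gamma)\psi_\theta^\top F_\rho(\theta)^{-1}\nabla J(\theta)\big)^2\Big]\le\varepsilon_{\rm bias}.$$

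**Assumption 4.3.** At every state-action pair, $\|\psi_\theta\|\le G_1$ and $\|\psi_\theta-\psi_{\theta'}\|\le G_2\|\theta-\theta'\|$ for all $\theta,\theta'$.

**Comments on Assumptions 4.1–4.3:** These follow from the assumptions of Ganesh et al. (2024), who require the first two on all of $\mathbb R^d$. Taking traces gives $d\le G_1^2/\mu_F$, so the dimension is not an additional parameter.

Put $\kappa=G_1/\mu_F$ and $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$. The performance difference identity reads $J^*-J(\theta)=(1-\gamma)^{-1}\mathbb E_{\nu^{\pi^*}}A^{\pi_\theta}$. With Jensen's inequality, it gives the gradient domination bound of Ding et al. (2022):

$$J^*-J(\theta)\le b+\kappa\|\nabla J(\theta)\|\qquad(\theta\in\Theta_0). \tag{2}$$

Below, $C$ and $c_0$ denote positive absolute constants. The notation $\tilde{\mathcal O}$ hides logarithms and polynomials in $R,G_1,G_2,1/\mu_F$ and $1/(1-\gamma)$.

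**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, let $f<N/2$, let $F$ be $(f,\lambda)$-resilient, and let $0<\epsilon\le D/2$. Set*

$$\Lambda=2\kappa\ln\frac D\epsilon,\qquad\eta=\frac\Lambda T,\qquad H=\Big\lceil\frac{\ln T}{1-\gamma}\Big\rceil,\qquad B=B_0+\Lambda B_1.$$

*Suppose that $T\ge3$ and, for a sufficiently large $C$,*

$$T\ge C\left[\frac{\kappa^2B^2}{\epsilon^2}\Big(\frac{u^2}N+\lambda^2v\,u^3\Big)+\frac{\kappa B}\epsilon(1+\lambda)u^{5/2}\right]. \tag{3}$$

*Then, with probability at least $1-\delta$, the output $\hat\theta$ of Res-SPG satisfies $J^*-J(\hat\theta)\le b+\epsilon$.*

The right side of (3) depends only polylogarithmically on $T$. With MDA or CWTM, we obtain the rate in the abstract.

For the lower bounds, a protocol may know everything except $\mathcal P$. It may choose actions adaptively and communicate without limit. We say that it *samples privately* if every honest action is drawn with fresh independent randomness from some $\pi_\theta(\cdot|s)$, where $\theta$ may depend on the whole history. Res-NHARPG samples privately.

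**Theorem 4.5.** *Fix $\gamma=1/2$, $d=R=G_1=G_2=1$, $\mu_F=1/8$, $\bar v\in[0,1/4]$ and $0<\epsilon\le1/36$. Consider a protocol in which each honest agent observes at most $n\ge1$ transitions. Suppose that it achieves $J^*-J(\hat\theta)\le b+\epsilon$ with probability at least $2/3$, against every adversary, on every instance satisfying Assumptions 4.1–4.3 with $v\le\bar v$. Then*

$$n\ge\frac{c_0}{\epsilon^2}\Big(\frac1N+\frac{f^2\bar v}{N^2}\Big).$$

*If the protocol samples privately, then $n\ge c_0\epsilon^{-2}(1/N+f^2/N^2)$, even for $\bar v=0$.*

Since $H$ is logarithmic, counts of transitions and trajectories agree up to logarithms.

| Result | Samples per agent |
|---|---|
| Res-NHARPG (Ganesh et al., 2024) | $\tilde{\mathcal O}\big(\frac1{N\epsilon^2}+\frac{f^2}{N^2\epsilon^2}+\frac1\epsilon\big)$ |
| Lower bound for private sampling, even with $v=0$ | $\Omega\big(\frac1{N\epsilon^2}+\frac{f^2}{N^2\epsilon^2}\big)$ |
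| **Res-SPG** | $\tilde{\mathcal O}\big(\frac1{N\epsilon^2}+\frac{f^2v}{N^2\epsilon^2}+\frac1\epsilon\big)$ |
| Lower bound for all protocols | $\Omega\big(\frac1{N\epsilon^2}+\frac{f^2v}{N^2\epsilon^2}\big)$ |

*Table 1: The upper bounds use MDA or CWTM. The $1/\epsilon$ term for Res-NHARPG comes from the term $C_3/(T+1)$ in Lemma 5.3 of its paper.*

**Remark 4.6.** The dependence of Res-SPG on $\epsilon,N,f,v$ is optimal up to logarithms whenever $\epsilon\le1/N+f^2v/N^2$. This includes all $N\le1/\epsilon$. For example, let $v=0$ and $N=2f+1\approx1/\epsilon$. Private sampling then needs $\Omega(\epsilon^{-2})$ samples per agent, while Res-SPG needs $\tilde{\mathcal O}(\epsilon^{-1})$.

**Remark 4.7.** Exact determinism is not needed. Suppose the initial state is fixed and each transition departs from a deterministic rule with probability at most $p$. A first departure at state $s_h$ changes the normalized return by at most $\gamma^h$. Hence $v\le\sum_{h\ge1}p\gamma^{2h}\le p/(1-\gamma)$.

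**Remark 4.8.** Any environment randomness that the server can prescribe may be included in the plan. The proof is unchanged, with $v$ replaced by the largest conditional variance. The CartPole and MuJoCo environments used by Ganesh et al. (2024) have deterministic dynamics, so prescribing the reset seed makes this variance zero.

## 5 Proof Outline for Theorem 4.4

**Key step:** By Definition 3.1, the adversaries' influence is limited by the diameter of the honest vectors $d_t^{(i)}$. These vectors are built from unbiased increments whatever the predictions are, because the leaves $x_i$ are drawn after the predictions are fixed. The error from drawing the queries is common to all honest agents and cancels in their differences. The diameter therefore depends only on the residuals $Y_{i,t}-p_{x_i,t}$.

It remains to make the predictions accurate. When $f$ is close to $N/2$, a constant fraction of committees typically has an adversarial majority, so voting fails. We need only one honest member per committee. Each node learns whom to trust from its parent's predictions, which are themselves inaccurate. Losing a constant factor per level would cost a power of $N$. We show that each level loses only a factor $\sqrt{1+1/L}$ and a small additive term.

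**Detailed Outline:** The proof has three steps. Let $m(\varpi)=\mathbb E_\varpi Y$.

**1. Reducing gradients to returns of plans:**

**Lemma 5.1.** *If $\eta\le1/G_1$, both types of query are well defined. For a gradient query, $\mathbb E[Wm(\varpi)]=\nabla J_H(\theta)$. For an increment query, $\mathbb E[Wm(\varpi)]=\nabla J_H(\theta')-\nabla J_H(\theta)$.*

**2. Bounding the prediction error:** The next two lemmas concern any $n$ rounds of Algorithm 1 in which $Q_t$ is determined by the past and $\operatorname{Var}_\varpi(Y)\le v_H$ for every plan. Write $m_{x,t}=m(\varpi_{x,t})$.

**Lemma 5.2.** *With probability at least $1-4Ne^{-u}$,*

$$\Big(\frac1K\sum_{x\text{ leaf}}\sum_{t=1}^n(p_{x,t}-m_{x,t})^2\Big)^{1/2}\le20\big(u\sqrt{nv_H}+u^2\big).$$

In a deterministic environment, the cumulative error of an average leaf is thus bounded independently of the number of rounds.

**3. Obtaining the final bound:**

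**Lemma 5.3.** *Suppose all weights have norm at most $w$, and let $\mu_t=\mathbb E_{Q_t}[Wm(\varpi)]$. With probability at least $1-\delta$, for all $t\le n$,*

$$\Big\|d_t-\sum_{s\le t}\mu_s\Big\|\le Cw\Big(u\sqrt{n/N}+\lambda u^{3/2}\sqrt{nv_H}+(1+\lambda)u^{5/2}\Big).$$

In Res-SPG, $w\le B/T$ and the means telescope to $\nabla J_H(\theta_j)$. Under (3), every step increases $J$. The iterates therefore stay in $\Theta_0$, where (2) applies. Appendix A gives the full proofs, and Appendix B proves Theorem 4.5.

## 6 Summary

The leading cost of adversaries in federated policy gradient is $\tilde\Theta(f^2v/(N^2\epsilon^2))$. Exploration noise contributes only to the leading term that enjoys linear speedup.

The results are theoretical, and several limitations remain. We do not know whether the additive $1/\epsilon$ term is necessary, and we have not optimized the dependence on the horizon or the policy constants. Each round uses $\mathcal O(\log N)$ sequential exchanges. The proof also requires the adversarial set to be chosen before the committees are drawn.

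## A Proof details

### A.1 Concentration inequalities

**Lemma A.1.** *Let $X_j\in[0,1]$ be a finite adapted sequence with conditional means $\bar X_j$, and let $a>0$. Each of the following holds with probability at least $1-e^{-u}$:*

$$\text{(i) }\sum X_j\le2\sum\bar X_j+u,\qquad\text{(ii) }\sum\bar X_j\le(1+a)\Big(\sum X_j+\frac ua\Big).$$

*Proof.* By convexity, $\mathbb E[e^{zX_j}\mid\text{past}]\le\exp((e^z-1)\bar X_j)$ for real $z$. Apply Markov's inequality to the resulting supermartingale with $z=1$ and $z=-a$. Then use $e-1\le2$ and $1-e^{-a}\ge a/(1+a)$. ∎

**Lemma A.2** (Pinelis, 1994, Theorem 3.4, in Bernstein form). *Let $\zeta_j$ be martingale differences in $\mathbb R^d$ with $\|\zeta_j\|\le a$. For fixed $V>0$,*

$$\mathbb P\Big(\max_t\Big\|\sum_{j\le t}\zeta_j\Big\|>\sqrt{2Vu}+au\ \text{ and }\ \sum_j\mathbb E[\|\zeta_j\|^2\mid\text{past}]\le V\Big)\le2e^{-u}.$$

The cited theorem assumes the variance bound almost surely. This form follows by stopping before the predictable variance exceeds $V$.

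### A.2 Proof of Lemma 5.1

The rows of $\partial_k\pi_\theta$ sum to zero, and $|\partial_k\pi_\theta|\le G_1\pi_\theta$. Hence $\pi_\theta\pm\partial_k\pi_\theta/G_1$ are kernels.

For an increment query, the score bound gives, pointwise,

$$|\pi_{\theta'}-\pi_\theta|\le(e^{G_1\eta}-1)\pi_\theta\le2G_1\eta\,\pi_\theta.$$

At step $h$,

$$\varphi'_h-\varphi_h=(\pi_{\theta'}-\pi_\theta)\Big(1+\frac{\sigma\psi_{\theta',k}}{G_1}\Big)+\sigma\pi_\theta\frac{\psi_{\theta',k}-\psi_{\theta,k}}{G_1}.$$

Thus $|\varphi'_j-\varphi_j|\le\beta\pi_\theta$ at every step $j$. The rows of this difference sum to zero, so $\pi_\theta\pm(\varphi'_j-\varphi_j)/\beta$ are kernels.

The expected normalized return of a sequence of kernels is

$$m(\varphi_0,\dots,\varphi_{H-1})=\sum_\tau Y(\tau)\,\rho(s_0)\prod_{h<H}\varphi_h(a_h|s_h)\,\mathcal P(s_{h+1}|s_h,a_h).$$

This formula defines a multilinear form on arbitrary arrays. Since the $U_h$ are independent, seeding preserves its expectation. For a gradient query, averaging over $\sigma$ and applying the product rule gives

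$$\mathbb E[Wm(\varpi)]=\frac{B_0}{dHG_1}\sum_{k,h}e_k\,m(\pi_\theta,\dots,\underbrace{\partial_k\pi_\theta}_{\text{step }h},\dots,\pi_\theta)=\nabla J_H(\theta).$$

For an increment query, note that $B_1\eta=H\beta B_0$. Averaging over the seed, $j$ and $\sigma'$ gives

$$\mathbb E[Wm(\varpi)\mid k,h,\sigma]=\sigma B_0e_k\sum_jm(\varphi'_{<j},\varphi'_j-\varphi_j,\varphi_{>j})=\sigma B_0e_k\big(m(\varphi')-m(\varphi)\big).$$

Now apply the gradient identity at $\theta'$ and at $\theta$. ∎

### A.3 Proof of Lemma 5.2

**Good events.** A non-root committee has no honest member with probability at most $2^{-q}\le e^{-u}$. Except with probability $Ne^{-u}$, every committee therefore has one. Condition on such an assignment. Fix one honest member at each non-root node $x$, and call its reports $z_{x,t}$.

Put $\Delta^2=2nv_H+u$. Each agent serves at no more than two nodes. By Lemma A.1(i), except with probability $2Ne^{-u}$, every honest agent $i$ at every node $x$ that it serves satisfies

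$$\sum_{t\le n}(y_{x,i,t}-m_{x,t})^2\le\Delta^2. \tag{4}$$

For an array $g=(g_{x,t})$, define seminorms over all nodes at depth $\ell$ and over the selected ones:

$$\|g\|_\ell^2=2^{-\ell}\sum_{\operatorname{depth}(x)=\ell}\ \sum_{t\le n}g_{x,t}^2,\qquad|g|_\ell^2=2^{-(\ell-1)}\sum_{\operatorname{depth}(x)=\ell-1}\ \sum_{t\le n}g_{c_t(x),t}^2.$$

Then $|g|_\ell\le\sqrt2\|g\|_\ell$, and (4) gives $\|z-m\|_\ell\le\Delta$. Let $E_\ell=\|p-m\|_\ell$. We must bound $E_L$.

**The root.** Let $\mathbf m_t$ list the root's true means through round $t$. By (4), all honest vectors $\mathbf y_{i,t}$ lie within $\Delta$ of $\mathbf m_t$. There are at least $N_0$ honest agents, so each has radius at most $2\Delta$. The same bound therefore holds for each $i\in S_t$.

Since $f<N_0$, the ball of such an agent contains an honest vector. Hence $\|\mathbf y_{i,t}-\mathbf m_t\|\le3\Delta$. For each $i$, apply this bound at the last round in which $i\in S_t$. Jensen's inequality then gives

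$$E_0^2\le\frac1{N_0}\sum_i\sum_{t:\,i\in S_t}(y_{{\rm root},i,t}-m_{{\rm root},t})^2\le\frac{9N\Delta^2}{N_0}\le18\Delta^2.$$

**One node.** Consider a round in which a non-root node is selected. Let $p$ be its prediction, $p^+$ its parent's prediction, $z$ its designated honest report, and $a=p^+-p$. Hoeffding's lemma gives

$$\ln\sum_i\omega_ie^{4ay_i}\le4ap+2a^2.$$

The log-weight of the designated member therefore changes by at least

$$4a(z-p)-2a^2=2\big[(p-z)^2-(p^+-z)^2\big].$$

This log-weight starts at $-\ln q$, never exceeds $0$, and changes only when the node is selected. Sum over those rounds and over the $2^\ell$ nodes of depth $\ell$. We obtain

$$|p-z|_\ell^2\le|p^+-z|_\ell^2+\ln q. \tag{5}$$

A selected child has the same plan as its parent, so $|p^+-m|_\ell=E_{\ell-1}$. Consequently,

$$|p^+-z|_\ell\le E_{\ell-1}+\sqrt2\Delta. \tag{6}$$

**From selected nodes to all nodes.** When the coin $c_t(x)$ is tossed, the value of $(p-z)^2$ is already fixed at both children. The conditional mean of the selected value is their average. Apply Lemma A.1(ii), with $a=1/L$, to the successive coins at depth $\ell-1$. Except with probability $Le^{-u}\le Ne^{-u}$,

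$$\|p-z\|_\ell^2\le(1+1/L)\big(|p-z|_\ell^2+Lu\big)\qquad(1\le\ell\le L). \tag{7}$$

**Recursion.** We have $E_\ell\le\|p-z\|_\ell+\Delta$ and $\ln q+Lu\le4u^2$. Combining (5)–(7) gives

$$E_\ell\le\sqrt{1+1/L}\,\big(E_{\ell-1}+3\Delta+2u\big).$$

Unroll this using $E_0\le5\Delta$, $L\le2u$ and $u\ge\ln16$:

$$E_L\le\sqrt e\,(8u\Delta+4u^2)\le20\big(u\sqrt{nv_H}+u^2\big).$$

For $L=0$, the root bound alone gives this inequality. The failure probabilities total at most $4Ne^{-u}$. ∎

### A.4 Proof of Lemma 5.3

Sums over $x$ below run over leaves. For $i\in\mathcal G$, define

$$\zeta_{i,t}=W_{x_i,t}(Y_{i,t}-p_{x_i,t})-\frac1K\sum_xW_{x,t}(m_{x,t}-p_{x,t}),$$

$$M_t^{(i)}=\sum_{s\le t}\zeta_{i,s},\qquad Z_t=\frac1K\sum_{s\le t}\sum_x(W_{x,s}m_{x,s}-\mu_s).$$

Step 3 of Algorithm 1 gives $d_t^{(i)}-\sum_{s\le t}\mu_s=Z_t+M_t^{(i)}$. Let $\bar M_t$ be the average of $M_t^{(i)}$ over $\mathcal G$. By Definition 3.1,

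$$\Big\|d_t-\sum_{s\le t}\mu_s\Big\|\le\|Z_t\|+\|\bar M_t\|+2\lambda\max_{i\in\mathcal G}\|M_t^{(i)}\|. \tag{8}$$

Condition on everything preceding Step 3 of round $t$. The variables $\zeta_{i,t}$, $i\in\mathcal G$, are then independent and centered, with norm at most $2w$. Moreover,

$$\mathbb E[\|\zeta_{i,t}\|^2\mid\text{past}]\le w^2\min\Big\{1,\ v_H+\frac1K\sum_x(p_{x,t}-m_{x,t})^2\Big\}.$$

Apply Lemma A.2 with $a=2w$ to the following martingales.

- For $Z_t$, reveal one query at a time and take $V=nw^2/K$.
- For $\bar M_t$, reveal one agent at a time and take $V=nw^2/(N-f)$.
- For each $M_t^{(i)}$, take $V=401w^2(u\sqrt{nv_H}+u^2)^2$. This bounds the predictable variance on the event of Lemma 5.2.

Substitute the resulting bounds into (8), and use (1) and $N-f>N/2$. This proves the claimed inequality. The failure probability is at most $(4N+2N+4)e^{-u}\le\delta$. ∎

### A.5 Proof of Theorem 4.4

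Since $\mu_F\le G_1^2$, we have $\kappa\ge1/G_1$. Condition (3) gives $T\ge\kappa B/\epsilon\ge G_1\Lambda$. Hence $\eta\le1/G_1\le\kappa$, and Lemma 5.1 applies.

**Truncation.** The choice of $H$ gives $\gamma^H\le1/T$ and $H\ge1/(1-\gamma)$. The discarded part of the normalized return has magnitude at most $\gamma^H$. We may therefore take $v_H=2v+2T^{-2}$. The likelihood-ratio formula also gives

$$\|\nabla J(\theta)-\nabla J_H(\theta)\|\le RG_1\sum_{h\ge H}(h+1)\gamma^h\le DG_1H\gamma^H\le B_0/T.$$

Since $0\le m\le1$, Lemma 5.1 implies $\|\nabla J_H(\theta)-\nabla J_H(\theta_j)\|\le B_1\eta$ whenever $\|\theta-\theta_j\|\le\eta$. For such $\theta$,

$$\|\nabla J(\theta)-\nabla J_H(\theta_j)\|\le B/T. \tag{9}$$

**Estimation.** If the algorithm stops early, pad it with rounds of weight zero. Apply Lemma 5.3 with $n=2T$ and $w=B/T$. At every iterate reached, $\sum_{s\le T+j}\mu_s=\nabla J_H(\theta_j)$. By (3) and (9), with probability at least $1-\delta$, all these iterates satisfy

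$$\|d_{T+j}-\nabla J(\theta)\|\le\epsilon':=\frac{\epsilon}{6\kappa}\qquad\text{whenever }\|\theta-\theta_j\|\le\eta.$$

Work on this event.

**Ascent.** If a step is taken, then $\|d_{T+j}\|>3\epsilon'$. Integrating the gradient along the step gives

$$J(\theta_{j+1})-J(\theta_j)\ge\eta(\|d_{T+j}\|-\epsilon')\ge\frac\eta2(\|d_{T+j}\|+\epsilon')\ge\frac\eta2\|\nabla J(\theta_j)\|.$$

All iterates thus lie in $\Theta_0$. If the algorithm stops at $\theta_j$, then $\|\nabla J(\theta_j)\|\le4\epsilon'<\epsilon/\kappa$, and (2) proves the claim.

Otherwise, put $g_j=J^*-J(\theta_j)-b$. By (2), $g_{j+1}\le(1-\eta/(2\kappa))g_j$. Since $g_0\le D$, we conclude that $g_T\le De^{-\Lambda/(2\kappa)}=\epsilon$. ∎

## B Proof of Theorem 4.5

### B.1 The instances

Let $\mathcal S=\{0,1\}$, $s_0=0$ and $r(s,\cdot)=cs$, where $c\in(0,1]$. Actions are pairs $(a,j)\in\{0,1,2,3\}\times[X]$. Take $\theta_0=0$ and

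$$\pi_\theta(a,j\mid s)=\frac{2+\cos(\theta-a\pi/2)}{8X}.$$

Assume $\epsilon\le c/36$, and choose a rational $\xi\in[8\epsilon/c,9\epsilon/c]$. Then $\xi\le1/4$.

From either state, action $(a,j)$ leads to state $1$ with probability $P(a,j)$. For an unknown sign $\sigma$, row $a$ of this table has average

$$P_a=\tfrac12+\sigma\xi\sin(a\pi/2).$$

We use two families.

- *Noisy family:* $X=1$ and $c=\sqrt{\bar v}$. Returns lie in $[0,c]$, so $v\le\bar v$.
- *Deterministic family:* $c=1$, each $XP_a$ is an integer, and every entry $P(a,j)$ is $0$ or $1$. Here $v=0$.

With $\phi=\theta-a\pi/2$, the score is $-\sin\phi/(2+\cos\phi)$. Its derivative is $-(1+2\cos\phi)/(2+\cos\phi)^2$. Both have magnitude at most $1$. Also,

$$F_\rho(\theta)=\frac12\Big(\frac{\sin^2\theta}{4-\cos^2\theta}+\frac{\cos^2\theta}{4-\sin^2\theta}\Big)\in\Big[\frac18,\frac16\Big].$$

This verifies Assumptions 4.1 and 4.3.

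Let $P^*=\max P(a,j)\ge\frac12+\xi$ and $\bar P(\theta)=\frac12+\frac{\sigma\xi}4\sin\theta$. Since $\gamma=1/2$,

$$J(\theta)=c\bar P(\theta),\qquad J^*=cP^*,\qquad A^{\pi_\theta}(s,(a,j))=\frac c2\big(P(a,j)-\bar P(\theta)\big).$$

To verify Assumption 4.2, take $\sigma=1$. The other sign follows by reflecting $\theta$ and exchanging rows $1$ and $3$. Let $\pi^*$ always play a pair $(1,j)$ with $P(1,j)=P^*$. On $\Theta_0$ we have $z=\sin\theta\in[0,1]$, and the residual in Assumption 4.2 equals

$$\frac c2\Big(P^*-\frac12-\xi g\Big),\qquad g=\frac z4+\frac{1-z^2}{4F_\rho(\theta)(2+z)}.$$

The bounds on $F_\rho$ give $\frac14\le\frac z4+\frac34(1-z)\le g\le\frac54$. Because $P^*-\frac12\ge\xi$, the residual has magnitude at most $\frac c2(P^*-\frac12-\frac\xi4)$. Assumption 4.2 therefore holds with

$$b=c\Big(P^*-\frac12-\frac\xi4\Big)=J^*-\max_\theta J(\theta),$$

which is the same for both signs. A successful output satisfies $\frac{c\xi}4(1-\sigma\sin\hat\theta)\le\epsilon$, and hence $\sigma\sin\hat\theta\ge1/2$. It therefore identifies $\sigma$.

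### B.2 A testing bound

In the *tape model*, each agent holds, for each $a$, a list of $n$ independent Bernoulli$(P_a)$ bits. Whenever it plays an action in row $a$, its next state is the next unused bit of that list. Let $\mathbb P_\sigma$ be the law of one agent's tape.

Only two rows depend on $\sigma$. Each of their bits contributes $2\xi\ln\frac{1+2\xi}{1-2\xi}\le16\xi^2$ to the KL divergence. Pinsker's inequality gives

$$\alpha:=\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le4\xi\sqrt n. \tag{10}$$

The next lemma is the standard two-point contamination argument (Chen et al., 2018b; Alistarh et al., 2018).

**Lemma B.1.** *Suppose a protocol in the tape model identifies either sign with probability at least $0.65$ whenever at most $f$ agents follow it on substituted tapes. Then $n\ge f^2/(1600N^2\xi^2)$.*

*Proof.* Otherwise $f\ge1$ and $\alpha\le f/(10N)$. Write $\mathbb P_\pm=\nu_0+\nu_\pm$ with nonnegative measures, where $\nu_\pm$ have mass $\alpha$.

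Under sign $\sigma$, mark each agent independently with probability $\alpha/(1+\alpha)$ before the protocol starts. Give each marked agent an independent tape from $\nu_{-\sigma}/\alpha$. Under either sign, the $N$ tapes are then independent with law $(\nu_0+\nu_++\nu_-)/(1+\alpha)$. The output thus has the same law under both signs.

By Markov's inequality, at most $f$ agents are marked with probability at least $0.9$. Each sign is therefore output with probability at least $0.9\cdot0.65>1/2$, a contradiction. ∎

### B.3 Completing the proof

**The term $f^2\bar v/(N^2\epsilon^2)$.** The noisy family is exactly the tape model. If $\epsilon\le\sqrt{\bar v}/36$, Lemma B.1 gives the bound, since $\xi\le9\epsilon/\sqrt{\bar v}$. Otherwise the term is at most $324$, and $n\ge1$ suffices.

**The term $1/(N\epsilon^2)$.** Use the deterministic family with $X\ge500(nN)^2$, and let all agents behave honestly. Draw the rows independently, with row $a$ uniform among those having $XP_a$ ones.

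The protocol visits at most $nN$ entries. However adaptively it chooses them, the values of successive new entries in a row form a sample without replacement. The first $nN$ values of such a sample are within total variation $(nN)^2/X$ of independent Bernoulli bits. Up to total variation $0.01$, the output is therefore a function of the protocol's coins and four independent lists of $nN$ bits.

Identifying both signs with probability $0.65$ requires the two laws of these lists to differ by at least $0.3$ in total variation. By (10) with $nN$ in place of $n$, we need $4\xi\sqrt{nN}\ge0.3$. Since $\xi\le9\epsilon$, this gives $n=\Omega(1/(N\epsilon^2))$.

**Private sampling.** Use the same random deterministic instance, and let the adversaries simulate the protocol on substituted tapes. Every honest action has a fresh uniform component $j$. With probability at least $1-(nN)^2/X$, these components are all distinct.

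Together with the preceding approximation, this places the execution within total variation $5(nN)^2/X\le0.01$ of its counterpart in the tape model. The success probability there is at least $2/3-0.01>0.65$. Lemma B.1 gives $n=\Omega(f^2/(N^2\epsilon^2))$, although $v=0$.

Averaging the second bound with the first, and then with the third, proves the two statements of Theorem 4.5. ∎
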